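# Cardinality Homogeneous Set Systems and a Short Proof of Their Linear Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonempty set of admissible cardinalities for the subsets of an $n$-element set, and let $P$ be the convex hull of the incidence vectors of the admissible subsets. A theorem of Maurras, Camion and Maurras, and Grötschel describes $P$ by trivial inequalities, two cardinality bounds, and cardinality-forcing inequalities. We give a short, self-contained proof of this theorem in full generality. A solution of the system whose coordinate sum is not admissible is split into two points of the unit cube by cutting all its coordinates at one level. A single inequality shows that the segment between these points reaches both neighboring admissible cardinalities. The proof also yields a separation algorithm that needs $O(n)$ arithmetic operations and no sorting.

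**MSC 2020.** 90C27, 90C57, 52B12

**Key words.** Cardinality homogeneous set systems, cardinality-forcing inequalities, hypersimplices, polyhedral combinatorics, separation algorithms

## 1 Introduction

A set system is *cardinality homogeneous* if membership of a set depends only on its size. The associated polytopes include the cube, the hypersimplices, the parity polytopes, and the cycle polytopes of uniform matroids. The main result of Grötschel [5, Theorem 8.6] is a complete linear description of all of them.

Our purpose is to prove this result from the definition of convexity alone. We use no objective function, no ordering of the coordinates, no duality, and no theorem about polyhedra. The whole proof consists of Proposition 3.1 and the argument at the beginning of Section 4. The classification of the facets is a separate result of [5] and is not treated here.

## 2 Cardinality Constrained Polytopes

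Jeroslow [7] described the parity polytopes. According to Maurras and Stephan [11], the description for arbitrary cardinalities is due to Maurras [10] and to Camion and Maurras [2], and was found independently by Grötschel [5]. We have not seen [2] and [10] and rely on [11] for this attribution.

Grötschel's proof pairs a primal greedy algorithm with an explicit optimum of the dual linear program. It distinguishes five kinds of objective functions and reduces two of them to a third by changing coefficients. Maurras and Stephan [11] extend the theorem to the independent sets of a matroid, through a case analysis of the signs in an arbitrary valid inequality. For polymatroids and more general systems, see Stephan and Spiegelberg [13] and Fujishige and Maßberg [4]. Köppe, Louveaux, and Weismantel [8] describe a related polytope that has an additional variable for each cardinality. They sort the coefficients of a facet-defining inequality and dominate it by a conic combination.

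Closest to our point of view are two papers that work with neighboring layers of the cube. Barman, Liu, Draper, and Recht [1] show by majorization that each point of the parity polytope is a convex combination of points from two consecutive even layers. Manecke, Sanyal, and So [9] study the general polytopes under the name *$S$-hypersimplices* and decompose them into Cayley polytopes of hypersimplices.

Thus the idea of using two neighboring layers is known. Cutting coordinates at a level is also a classical device: it underlies the majorization criterion of Hardy, Littlewood, and Pólya [6] in terms of the sums $\sum_j\max\{x_j-t,0\}$. Our contribution is the observation that one cut, at a level read off from the coordinate sum, constructs the points in the two layers and so proves the theorem. None of the results mentioned in this section is used in the proof.

## 3 Cardinality Homogeneous Set Systems

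Our notation follows [5]. Let $E=\{1,\dots,n\}$ with $n\ge 1$. A *cardinality sequence* is a sequence $a=(a_1,\dots,a_m)$ of integers with $m\ge1$ and $0\le a_1<\dots<a_m\le n$. For $F\subseteq E$ we write $\chi^F$ for the incidence vector of $F$ and $x(F):=\sum_{j\in F}x_j$. Define

$$P(n;a):=\operatorname{conv}\{\chi^C \mid C\subseteq E,\ |C|\in\{a_1,\dots,a_m\}\}.$$

A *gap* is an open real interval $(p,q)$ whose ends are consecutive terms of $a$. Let $Q(n;a)$ be the set of all $x\in\mathbb R^E$ that satisfy the *trivial inequalities*

$$0\le x_j\le 1,\qquad j\in E, \tag{1}$$

the *cardinality bounds*

$$a_1\le x(E)\le a_m, \tag{2}$$

and, for every gap $(p,q)$ and every $F\subseteq E$ with $p<|F|<q$, the *cardinality-forcing inequality* (CF-inequality)

$$(q-|F|)\,x(F)-(|F|-p)\,x(E\setminus F)\le (q-|F|)\,p. \tag{3}$$

Substituting $x(E\setminus F)=x(E)-x(F)$ turns (3) into the equivalent inequality

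$$(q-p)\,\bigl(x(F)-p\bigr)\le \bigl(|F|-p\bigr)\bigl(x(E)-p\bigr), \tag{4}$$

in which $|F|$ and $x(E)$ play the same role.

We need two elementary facts. The first is the familiar description of the hypersimplex, and we include its standard proof.

**Proposition 3.1.** *Let $x\in[0,1]^E$.*

(i) *If $x(E)$ is a term of $a$, then $x\in P(n;a)$.*

(ii) *Let $(p,q)$ be a gap and $F\subseteq E$. If exactly one of the numbers $|F|$ and $x(E)$ lies in $(p,q)$, then (4) holds.*

**Proof.** (i) We use induction on the number of fractional coordinates. If there is none, $x$ is one of the vectors that define $P(n;a)$. Otherwise there are at least two, because $x(E)$ is an integer. Raise one of them and lower another by the same amount until one of the two reaches $0$ or $1$. Starting again from $x$, do the same in the opposite direction. Both resulting points lie in the cube, have coordinate sum $x(E)$, and have fewer fractional coordinates. So they belong to $P(n;a)$, and $x$ lies between them.

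(ii) Let $s$ be the number that lies in $(p,q)$ and let $t$ be the other one. Since $x$ is in the cube, $x(F)\le\min\{s,t\}$. Hence

$$(q-p)\bigl(x(F)-p\bigr)\le
\begin{cases}
(q-p)(s-p)\le (t-p)(s-p) & \text{if } t\ge q,\\
(q-p)(t-p)\le (s-p)(t-p) & \text{if } t\le p.
\end{cases}\qquad\square$$

A vector $\chi^C$ with $|C|\in\{a_1,\dots,a_m\}$ satisfies (1) and (2). Its coordinate sum lies in no gap, so it satisfies every CF-inequality by Proposition 3.1(ii). As $Q(n;a)$ is convex, we obtain

$$P(n;a)\subseteq Q(n;a).$$

The theorem asserts that equality holds.

**Theorem 3.2** ([2], [5], [10]). *Let $n\ge1$ and let $a$ be any cardinality sequence. Then $P(n;a)=Q(n;a)$.*

## 4 A Segment across the Gap

**Proof of Theorem 3.2.** Let $x\in Q(n;a)$. We must show that $x\in P(n;a)$. By (2) and Proposition 3.1(i), we may assume that $x(E)$ lies in a gap $(p,q)$. Thus

$$x(E)=(1-\lambda)p+\lambda q\qquad\text{with }0<\lambda<1 .$$

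Cut every coordinate at the level $\lambda$ and rescale the two parts:

$$y_j:=\frac{\max\{x_j-\lambda,\,0\}}{1-\lambda},\qquad z_j:=\frac{\min\{x_j,\,\lambda\}}{\lambda},\qquad j\in E. \tag{5}$$

Then $y,z\in[0,1]^E$ and $x=(1-\lambda)y+\lambda z$.

Let $F:=\{j\in E\mid x_j>\lambda\}$. Inequality (4) holds for this set: it is a CF-inequality if $p<|F|<q$, and it follows from Proposition 3.1(ii) otherwise. Divided by $q-p$, it reads $x(F)-p\le\lambda(|F|-p)$. Therefore

$$(1-\lambda)\,y(E)=x(F)-\lambda|F|\le(1-\lambda)\,p ,$$

that is, $y(E)\le p$. Since $(1-\lambda)y(E)+\lambda z(E)=(1-\lambda)p+\lambda q$, it follows that

$$y(E)\le p<x(E)<q\le z(E).$$

So the segment from $y$ to $z$, which lies in the cube, contains a point $y'$ with $y'(E)=p$ and a point $z'$ with $z'(E)=q$, and $x$ lies between them. By Proposition 3.1(i), $y'$ and $z'$ belong to $P(n;a)$. Hence so does $x$. $\square$

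**Remark 4.1.** The shortest alternative that we can assemble from earlier ideas uses majorization, in the spirit of [1]. With $p,q,\lambda$ as above, (1) and (4) give

$$x(F)\le(1-\lambda)\min\{|F|,p\}+\lambda\min\{|F|,q\}\qquad\text{for all }F\subseteq E,$$

with equality for $F=E$. This says that $x$ is majorized by the vector $v$ with $p$ ones, $q-p$ entries $\lambda$, and $n-q$ zeros. Rado's theorem [12] states that a vector majorized by $v$ is a convex combination of permutations of $v$, and these lie in $P(n;a)$.

That argument also starts from a rewriting like (4), but it leaves the main step to the linear description of the permutahedron. The usual proofs of this description sort the coordinates and then use either partial summation with a separating hyperplane, or a sequence of transfers that preserves all partial-sum inequalities. In the proof above, formula (5) and the hypersimplex take the place of this step, and only one set $F$ is examined.

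**Example 4.2.** Let $n=5$, $a=(1,4)$, and $x=(\frac12,\frac12,\frac13,\frac13,\frac13)$. Then $x(E)=2$, $\lambda=\frac13$, and $F=\{1,2\}$. Formula (5) gives $y=(\frac14,\frac14,0,0,0)$ and $z=(1,1,1,1,1)$. The segment between them has coordinate sums $1$ and $4$ at

$$y'=\left(\tfrac13,\tfrac13,\tfrac19,\tfrac19,\tfrac19\right)\qquad\text{and}\qquad z'=\left(\tfrac56,\tfrac56,\tfrac79,\tfrac79,\tfrac79\right),$$

and $x=\frac23y'+\frac13z'$.

## 5 Separation

The separation algorithm in [5] sorts the coordinates and tests one CF-inequality for each forbidden cardinality between $a_1$ and $a_m$. For parity polytopes, a linear-time method based on the fixed threshold $\frac12$ is known; see, e.g., [3]. Our proof shows that, for every cardinality sequence, one test at the threshold $\lambda$ is enough.

**Algorithm 5.1 (Threshold Separation).** The input is a cardinality sequence $a$ and a vector $x\in\mathbb Q^E$.

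1. If $x$ violates an inequality in (1) or (2), return that inequality.
2. If $x(E)$ is a term of $a$, return "$x\in P(n;a)$."
3. Find the gap $(p,q)$ that contains $x(E)$. Set $\lambda:=(x(E)-p)/(q-p)$ and $F:=\{j\in E\mid x_j>\lambda\}$.
4. If (4) holds for $F$, return "$x\in P(n;a)$." Otherwise return inequality (3) for $F$.

**Proposition 5.2.** *Algorithm 5.1 solves the separation problem for $P(n;a)$ with $O(n)$ arithmetic operations and comparisons.*

**Proof.** Step 1 returns only valid inequalities, and step 2 is correct by Proposition 3.1(i). If (4) fails in step 4, then $p<|F|<q$ by Proposition 3.1(ii), so the output is a CF-inequality violated by $x$. If (4) holds, the proof of Theorem 3.2 gives $x\in P(n;a)$, because it uses only (1), (2), and this one instance of (4). Since $m\le n+1$, each step takes $O(n)$ operations. $\square$
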